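# Binary Multidimensional Scaling With Constant Distortion Is NP-Hard, Even When an Exact Code Exists

Claude

*Autonomous unpublished manuscript*

***Abstract*—Binary multidimensional scaling seeks binary codes whose Hamming distances reproduce the distances in a data set, with no restriction on the form of the hash map. Its exact version is known to be NP-hard. We prove that, unless P = NP, no polynomial-time algorithm preserves all distances within any constant factor. This holds even if an exact code of polynomial length is promised and the algorithm may use any number of weighted bits. Likewise, the least distortion with which a finite metric embeds in $\ell_1$ cannot be approximated within any constant. Both results follow from a gap theorem for the least squares objective with weights on the pairs. For every fixed $\epsilon>0$, it is NP-hard to distinguish zero normalized stress from stress above $1-\epsilon$, where $1$ is the stress of giving all examples the same code. The reduction computes every pairwise distance of a hidden code without knowing the code.**

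***Index Terms*—Hashing, multidimensional scaling, metric embedding, cut cone, hardness of approximation.**

## I. Introduction

Large retrieval systems often replace real feature vectors by binary strings, which are cheap to store and to compare. The replacement is useful to the extent that Hamming distances reflect the original distances. Unsupervised hashing tries to achieve this by adapting the codes to the data.

Huang and Lin [16] argued that much accuracy is lost by prescribing the form of the hash map. Their Binary Multidimensional Scaling (BMDS) treats every bit of every example as a free variable and fits the pairwise distances by least squares. They note that this problem is NP-hard and identify the design of a good approximation algorithm as the main challenge.

Exact NP-hardness says little about that challenge. Consider the most favorable case, in which some code reproduces all distances exactly. One may hope to compute a code that is accurate within one percent, or at least within a factor of one thousand, perhaps by using many more bits. To our knowledge, neither possibility had been excluded.

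We exclude both, assuming P ≠ NP. The main contributions are as follows:

- We show that for every constant $C$, no polynomial-time algorithm finds a code of distortion at most $C$ on all data that have an exact code of polynomial length. The output may have any length, and its bits may carry nonnegative weights.
- We obtain the largest possible constant gap for least squares fitting when weights on the pairs are part of the input. It is NP-hard to tell whether an exact fit exists, or whether no code improves on the constant code by a fraction $\epsilon$.
- We show that for every $C$, no polynomial-time algorithm distinguishes metrics that embed isometrically in $\ell_1$ from metrics that need distortion greater than $C$. Hence no efficiently recognizable class of metrics approximates the Hamming metrics within constant distortion.

These are worst-case statements. The only complexity results used without proof are the PCP theorem and the parallel repetition theorem.

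## II. Related Work

Earlier work falls into three groups: algorithms, hardness of embedding, and hardness of cut problems.

Among algorithms, *random hyperplane hashing* [7] is independent of the data. *Iterative Quantization* [14] and *Binary Reconstructive Embedding* [20] learn parametric maps, while BMDS [16] learns the codes directly. Kueng and Tropp [19] recover an exact sign factorization in polynomial time under a condition called Schur independence. For an arbitrary $n$-point $\ell_1$ metric, given by its distances, the best known guarantee is distortion $O(\sqrt{\log n})$, obtained through Euclidean space [1], [6].

On the negative side, exact embeddability is NP-hard for the hypercube [10] and for $\ell_1$ [3]. See [12] for background and [5] for recent variants. Chierichetti *et al.* [9] proved a gap of $n^{2-\epsilon}$ in total entrywise error for a related hashing feasibility problem, which is a vanishing error per pair. Strong inapproximability is known when the target has fixed dimension [22]. These results give no constant gap in distortion when the number of bits is unrestricted.

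Optimization over cuts is better understood. Khot and Vishnoi [18] showed that squared Euclidean metrics can require unbounded $\ell_1$ distortion. They, and Chawla *et al.* [8], ruled out constant factors for Sparsest Cut under the Unique Games Conjecture. A recent preprint [23] proves unconditionally that Min-UnCut is NP-hard to approximate within any constant. By duality [21], an approximation algorithm for Sparsest Cut yields one for $\ell_1$ distortion, but this does not transfer hardness to distortion. A hard cut instance lists some pairs that should be close. A hard embedding instance must state *all* the distances of a solution that the reduction cannot find.

We overcome this obstacle with zero knowledge, as Broadbent and Grilo [4] did for the consistency of quantum marginals. Several other ingredients are also borrowed. Lemma 1 adapts randomized tableaux [13] and masked lookup tables [11]. Lemma 2 is Håstad's parity test [15]. Hiding one projected question among many others follows the covering arguments used in [17]. The scheme of taking Gaussian thresholds of a parity code on a grid, decoding with a box norm, and erasing the side information on the hidden question follows ideas that we recall from the work on Min-UnCut [23]. We claim no priority for that scheme. No statement of [23] is used, and we prove the version that we need in full.

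## III. Background

Let $X\in\mathbb R^{m\times n}$ have unit columns $x_1,\dots,x_n$, and put $D_{ij}=\frac14\|x_i-x_j\|_2^2$. For a code $Y\in\{-1,1\}^{d\times n}$, let $\rho_{ij}$ be the fraction of bits in which columns $i$ and $j$ differ. Up to a constant factor, the objective of [16] is $\sum_{i,j}(\rho_{ij}-D_{ij})^2$. We call $Y$ *exact* if $\rho=D$, that is, if $Y^TY=dX^TX$.

We allow the output to be any *$\ell_1$ pseudometric* $\rho$. Equivalently [12],

$$\rho_{ij}=\sum_{S\subseteq[n]}w_S\,|1_S(i)-1_S(j)|,\qquad w_S\ge0. \tag{1}$$

This covers all code lengths, bit weights and scale factors. The *distortion* of $\rho$ is at most $C$ if some positive multiple of $\rho$ lies entrywise between $D/C$ and $D$. Given weights $W_{ij}\ge0$, the *normalized stress* is

$$\operatorname{Str}(\rho)=\frac{\sum_{i,j}W_{ij}(\rho_{ij}-D_{ij})^2}{\sum_{i,j}W_{ij}D_{ij}^2}. \tag{2}$$

The constant code has stress $1$. A code of distortion $C$ has, after scaling, stress at most $(1-1/C)^2$ for every $W$.

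We use the following two theorems.

*PCP theorem* [2], [15]: There are a constant $\gamma_1>0$ and a polynomial-time map from CNF formulas to formulas with three distinct variables per clause, with the following properties. Satisfiable formulas remain satisfiable. For an unsatisfiable formula, every assignment violates at least a fraction $\gamma_1$ of the new clauses.

*Parallel repetition* [24]: The value of a two-player one-round game is the largest winning probability of players who cannot communicate. If the value is at most $1-\gamma$ and the answer sets have size at most $A$, then the $p$-fold repetition has value at most $e^{-cp}$, where $c=c(\gamma,A)>0$.

## IV. Hardness of Binary Multidimensional Scaling

### A. Data Generation

We start from constraints whose solutions are hard to find, although their pairwise statistics are easy to compute. For a constraint $\kappa$, let $\Sigma_\kappa$ be the set of satisfying assignments to its variables. We call these *labels*. The lemmas and the theorem of this section are proved in the appendices.

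*Lemma 1:* There are a constant $\gamma_0>0$ and a polynomial-time algorithm with the following behavior. Given a CNF formula $\Phi$, it outputs constraints on at most $27$ Boolean variables each, a polynomially bounded integer $d_0$, and a probability law $\lambda_{\kappa\kappa'}$ on $\Sigma_\kappa\times\Sigma_{\kappa'}$ for every two constraints, such that:

(a) $\lambda_{\kappa\kappa'}$ is supported on labels that agree on common variables. Its masses are multiples of $2^{-108}$, and $\lambda_{\kappa'\kappa}$ is its transpose.

(b) If $\Phi$ is unsatisfiable, every assignment violates at least a fraction $\gamma_0$ of the constraints.

(c) If $\Phi$ is satisfiable, there is a list of $d_0$ assignments, each satisfying all constraints. For all $\kappa,\kappa'$, a uniform member of the list restricts to $(\kappa,\kappa')$ with law $\lambda_{\kappa\kappa'}$.

Fix a constant $M$. For a tuple $Q=(\kappa_1,\dots,\kappa_M)$ of constraints, write $\Sigma_Q=\prod_i\Sigma_{\kappa_i}$. The data set $\mathcal X$ consists of all pairs $x=(Q,\zeta)$ with $\zeta:\Sigma_Q\to\{-1,1\}$. Its distances are

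$$D\big((Q,\zeta),(Q',\zeta')\big)=\Pr[\zeta(\xi)\ne\zeta'(\xi')],\qquad(\xi,\xi')\sim\bigotimes_{i=1}^M\lambda_{\kappa_i\kappa_i'}. \tag{3}$$

The *antipode* of $x$ is $-x=(Q,-\zeta)$. We have $D(x,x)=0$, $D(x,-x)=1$, and $D(-x,-x')=D(x,x')$.

If $\Phi$ is satisfiable, then $D$ has an exact code with $d=d_0^M$ bits. A bit is indexed by $M$ members of the list in Lemma 1(c). To evaluate it at $(Q,\zeta)$, restrict the $i$-th member to $\kappa_i$ and apply $\zeta$. Two examples inspect only two constraints of each member, so their normalized Hamming distance is (3).

It remains to show that no good code exists when $\Phi$ is unsatisfiable and $M$ is suitably large. We will turn a good code into a strategy for a game.

### B. An Affine Game

The game has parameters $p\in\mathbb N$ and $\delta\in(0,1/2)$.

1) Choose a tuple $u$ of $p$ independent uniform constraints. Choose a uniform variable from each, forming a tuple $v$. Let $\pi:\Sigma_u\to\Sigma_v=\mathbb F_2^p$ be the restriction map.

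2) Choose uniform functions $h_1:\Sigma_v\to\mathbb F_2$ and $h_2:\Sigma_u\to\mathbb F_2$. Let $\nu:\Sigma_u\to\mathbb F_2$ have independent values, each equal to $1$ with probability $\delta$. Put $h_3=h_1\circ\pi+h_2+\nu$, and choose $\iota\in\{1,2,3\}$ uniformly.

3) The first player receives $(u,v,h_1,h_2,h_3)$ and answers $(a_1,a_2)\in\mathbb F_2^2$. Put $a_3=a_1+a_2$.

4) The second player receives $\iota$, the tuple on whose labels $h_\iota$ is defined, and the function $h_\iota+h_\iota(o)$. Here $o$ is a fixed label of that tuple. The players win if the second player answers $a_\iota+h_\iota(o)$.

Thus the winning second answer is an affine function of the first answer.

A label $\xi\in\Sigma_u$ defines *honest answers*. The first player says $(h_1(\pi\xi),h_2(\xi))$. The second evaluates the received function at $\pi\xi$ or $\xi$, as appropriate. These answers win whenever $\nu(\xi)=0$.

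*Lemma 2:* There is an absolute constant $c_0>0$ with the following property. For every $\delta$ there is a $p$ such that, for all unsatisfiable $\Phi$ and all $q$, the $q$-fold repetition of this game has value at most $e^{-c_0q}$.

### C. Decoding a Hash Bit

A *predicate* is a function $P:\mathbb F_2^s\to\{-1,1\}$. We study maps $f$ from predicates to $\{-1,0,1\}$ that are *odd*, meaning $f(-P)=-f(P)$. The intended examples are the evaluations $f(P)=P(a)$. We show that a point $a$ can be extracted from any $f$ that is not too often zero and is, up to a constant factor, as stable as an evaluation.

Let $\Gamma=[N]^k$. A *line* consists of the $N$ points obtained by varying one coordinate, so there are $\Lambda=kN^{k-1}$ lines. Let $\mathcal C\subseteq\{-1,1\}^\Gamma$ consist of the vectors $c_z=\prod_{\ell\ni z}e_\ell$, with one sign $e_\ell$ for each line. Attach to each line an affine function $r_\ell:\mathbb F_2^s\to\mathbb F_2$. For $g\in\mathbb R^\Gamma$, define

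$$B_r(a)_z=(-1)^{\sum_{\ell\ni z}r_\ell(a)},\qquad P_{r,g}(a)=\operatorname{sgn}\langle g,B_r(a)\rangle. \tag{4}$$

Note that $B_r(a)\in\mathcal C$. Unless stated otherwise, the $r_\ell$ are independent and uniform, and $g,g'$ are independent standard Gaussian vectors.

Given $\sigma,\eta\in(0,1)$, let $\omega_s$ be the sum of three measures on pairs of predicates.

- **Perturbation.** Give mass $1/\sigma$ to the law of $(P_{r,g},P_{r,g+\sigma g'})$.
- **Crossing.** For each distinct hyperplane $c^\perp$ with $c\in\mathcal C$, give mass $1$ to the law of $\lim_{\theta\downarrow0}(P_{r,y+\theta c},P_{r,y-\theta c})$, where $y$ is standard Gaussian in $c^\perp$.
- **Resampling.** Obtain $(\tilde r,\tilde g)$ by independently resampling each $r_\ell$ with probability $\eta/k$ and each $g_z$ with probability $\eta$. Give mass $(2\eta)^{-1/2}$ to the law of $(P_{r,g+\sigma g'},P_{\tilde r,\tilde g+\sigma g'})$.

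The decoder uses the gradient of a smoothed version of $f$:

$$\bar f(r,g)=\mathbb E_{g'}f(P_{r,g+\sigma g'}),\qquad G=\sqrt{|\Gamma|}\,\nabla_g\bar f=\frac{\sqrt{|\Gamma|}}{\sigma}\,\mathbb E_{g'}\big[g'f(P_{r,g+\sigma g'})\big]. \tag{5}$$

For a parameter $K$, let $F_z$ be $G_z/K$ clipped to $[-1,1]$. For a point $z$ and a line $\ell\ni z$, put

$$\widehat F(a)=\mathbb E_{r_\ell}\big[F_z(r,g)(-1)^{r_\ell(a)}\big],\qquad a\in\mathbb F_2^s. \tag{6}$$

These coefficients depend on $f,g,z,\ell$ and on the functions attached to the other lines. By Parseval's identity, $\sum_a\widehat F(a)^2\le1$.

*Lemma 3:* For every integer $L\ge1$ there are integers $k,N$, rationals $\sigma,\eta$, and numbers $K\ge1/\sigma$ and $\beta>0$ such that the following hold for every $s$.

(a) For every $a$, we have $\omega_s\{P(a)\ne P'(a)\}\le3$.

(b) Let $f$ be a random odd map, independent of the variables above, such that

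$$\mathbb E\,\omega_s\{f(P)\ne f(P')\}\le L,\qquad \Pr[f(P_{r,g})\ne0]\ge1/L. \tag{7}$$

Then $\mathbb E\max_a|\widehat F(a)|\ge\beta$, where $z$ is uniform and $\ell$ is a uniform line through $z$.

It is essential that $\beta$ does not depend on $s$. This lets us choose the game after $\beta$ is known.

### D. The Gap Theorem

*Theorem 1:* For every fixed rational $\epsilon\in(0,1)$, a deterministic polynomial-time algorithm maps a CNF formula $\Phi$ to a symmetric rational matrix $D$ with zero diagonal, nonnegative rational weights $W$, and a polynomially bounded integer $d$, such that:

(i) If $\Phi$ is satisfiable, then $D$ is exactly the normalized Hamming distance matrix of a $d$-bit code.

(ii) If $\Phi$ is unsatisfiable, then $\operatorname{Str}(\rho)>1-\epsilon$ for every $\ell_1$ pseudometric $\rho$.

The entries of $D$ lie in $[0,1]$ and are multiples of a number $\Delta_\epsilon>0$ that depends only on $\epsilon$.

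### E. Complexity Analysis

If Lemma 1 produces $n_0$ constraints, then $|\mathcal X|\le n_0^M\,2^{2^{27M}}$. Each distance (3) is a sum of a bounded number of terms, and we may take $\Delta_\epsilon=2^{-108M}$. The constant $M$ grows very rapidly with $1/\epsilon$, and we make no attempt to optimize it.

## V. Consequences for Hashing and Embedding

*Corollary 1:* Assume P ≠ NP, and fix $C>1$ and $\epsilon\in(0,1)$. Consider rational data $X$ with unit columns and zero mean, promised to have an exact $d$-bit code, with $d$ given in unary. No polynomial-time algorithm always finds a code, of any length and with any nonnegative bit weights, that has distortion at most $C$. The same holds for each of the following goals:

(a) normalized stress at most $1-\epsilon$, when $W$ is part of the input;

(b) $\max_{i,j}|\rho_{ij}-D_{ij}|\le\delta_*$, where $\delta_*>0$ is an absolute constant.

*Proof:* Apply Theorem 1 with a rational parameter at most $\min(\epsilon,1/C)$. Check that $D$ is a pseudometric and that the matrix $(1-2D_{ij})$ is positive semidefinite. If either check fails, $\Phi$ is unsatisfiable.

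Otherwise write this matrix as $X^TX$ with $X$ rational. To do so, take an $LDL^T$ factorization and express each pivot as a sum of rational squares, using binary expansion. The columns of $X$ are unit vectors in antipodal pairs, so their mean is zero.

Run the algorithm for its allotted time and verify its output. In case (i) of Theorem 1 it succeeds. In case (ii) no code has distortion at most $C$ or meets goal (a).

For (b), use the parameter $1/2$ and put $\delta_*=\Delta_{1/2}/4$. Given a code meeting (b), give each class of coincident examples the code of one representative. Then $|\rho-D|\le D/4$ entrywise, so the stress is at most $1/16$. This is impossible in case (ii). □

The hardness does not rely on the good code being long. In case (i), sample $O(\theta^{-2}\Delta_\epsilon^{-2}\log n)$ bits of the exact code. By Hoeffding's inequality, with positive probability every distance is preserved within a factor $1\pm\theta$.

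*Corollary 2:* Assume P ≠ NP. For every $C>1$, no polynomial-time algorithm distinguishes normalized Hamming metrics from metrics whose least $\ell_1$ distortion exceeds $C$. Consequently, every polynomial-time recognizable class of finite rational metrics that contains all normalized Hamming metrics has members of arbitrarily large $\ell_1$ distortion.

*Proof:* Apply Theorem 1 with $\epsilon\le1/C$. Reject if $D$ is not a pseudometric, and otherwise identify points at distance zero. This proves the first claim. A recognizable class with distortion bounded by $C$ would distinguish the two cases. □

For the class of squared Euclidean metrics, the last conclusion is known unconditionally [18]. Corollary 2 shows that no other tractable class can take its place.

The weights in Corollary 1(a) cannot be dropped. As their length grows, random hyperplane codes [7] approach $\rho=\frac2\pi\arcsin\sqrt D$, which is within $0.106$ of $D$. On centered data they therefore have small unweighted stress. The statements about distortion involve no weights on the pairs.

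## VI. Conclusion

We have shown that, unless P = NP, freedom in the choice of binary codes cannot be turned into an efficient constant-factor guarantee on distances. This remains true when an exact code exists and the output length is unrestricted. Guarantees for such methods must therefore use further assumptions on the data, as in [19], or weaker measures of accuracy. It remains open how the best efficiently attainable distortion grows with $n$, and in particular whether $\sqrt{\log n}$ is optimal.

## Appendix A: Proof of Lemma 1

Apply the PCP theorem to $\Phi$. Replace each variable of the resulting formula by three *shares* in $\mathbb F_2$, whose sum represents its value.

Consider a clause with truth table $\varphi:\mathbb F_2^3\to\mathbb F_2$. Let $\chi^i\in\mathbb F_2^3$ collect the $i$-th shares of its variables. Introduce tables $T_{ij},R_{ij}:\mathbb F_2^3\to\mathbb F_2$ for $i,j\in\{1,2,3\}$, each consisting of eight new variables. Set $T_{01}=\varphi$ and $T_{02}=T_{03}=0$. The clause contributes thirteen constraints:

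$$\begin{aligned}
&\text{cell }(i,j):&&T_{ij}(\cdot)=T_{i-1,j}(\cdot+\chi^i)+R_{ij}(\cdot),\\
&\text{row }i:&&R_{i1}+R_{i2}+R_{i3}=0,\\
&\text{output}:&&T_{31}(0)+T_{32}(0)+T_{33}(0)=1.
\end{aligned}$$

Each involves at most $27$ variables. The cell and row constraints imply

$$\textstyle\sum_jT_{3j}(0)=\varphi(\chi^1+\chi^2+\chi^3). \tag{8}$$

Hence every violated clause has a violated constraint, and (b) holds with $\gamma_0=\gamma_1/13$.

A *masking* of an assignment $\chi$ is an assignment of the new variables in which the shares sum to $\chi$ and all cell and row constraints hold. A uniform masking is generated by choosing the first two shares and all tables $R_{i1},R_{i2}$ uniformly. The variables belonging to one clause depend on $54$ of these random bits.

*Proposition 1:* Suppose that $\chi$ and $\chi'$ both satisfy the clauses that produced $\kappa$ and $\kappa'$. Then the variables of $\kappa$ and $\kappa'$ have the same joint law under uniform maskings of $\chi$ and of $\chi'$.

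*Proof:* The name of each constraint contains at most one row index and one column index. Choose a row $i^*$ and a column $j^*$ that occur in neither name.

Given a masking of $\chi$, add $\chi+\chi'$ to the shares with index $i^*$. In every clause, adjust $R_{i^*j}$ for $j\ne j^*$ so that $T_{i^*j}$ is unchanged. Set $R_{i^*j^*}$ by the row constraint, and recompute the tables $T_{ij^*}$. The result is a masking of $\chi'$. The same procedure reverses the change, so it is a bijection.

Only the shares with index $i^*$, the tables $R_{i^*j}$, and the tables $T_{ij^*}$ can change. The only such variable that $\kappa$ or $\kappa'$ can contain is $T_{3j^*}(0)$, in an output constraint. By (8) it is unchanged, because both assignments satisfy that clause. □

Any two clauses have a common satisfying assignment, since each excludes only one eighth of all assignments. Define $\lambda_{\kappa\kappa'}$ by masking such an assignment. This law depends on at most $108$ random bits, so it can be computed exactly. It satisfies (a).

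Suppose that $\chi$ satisfies the whole formula. Its maskings satisfy all constraints, and by Proposition 1 they have the laws $\lambda_{\kappa\kappa'}$. These laws are unchanged if the random bits are only $108$-wise independent. Such bits are obtained by evaluating a uniform polynomial of degree less than $108$ at distinct points of a field of characteristic two, and keeping one bit of each value. A field of polynomial size suffices. Taking $d_0$ to be the number of these polynomials proves (c). □

## Appendix B: Proof of Lemma 2

Consider first the game in which one player labels a uniform constraint, and the other must give the same value to a uniform variable of that constraint. By Lemma 1(b), its value is at most $1-\gamma_0/27$. Choose $p$ so that its $p$-fold repetition has value less than $\delta$.

Fix a deterministic strategy of the second player in the affine game. For each $\iota$ and each tuple, define $A_\iota(h)=(-1)^{b+h(o)}$, where $b$ is the answer to $h+h(o)$. Then $A_\iota(h+1)=-A_\iota(h)$, so the Fourier coefficients of $A_\iota$ are supported on sets of odd size. The players win exactly when $A_\iota(h_\iota)=(-1)^{a_\iota}$.

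Let $\pi_2(S)$ be the set of labels with an odd number of preimages in $S$. Fourier expansion gives

$$\mathbb E\,A_1(h_1)A_2(h_2)A_3(h_3)=\mathbb E_{u,v}\sum_{S\subseteq\Sigma_u}\widehat A_1(\pi_2S)\widehat A_2(S)\widehat A_3(S)(1-2\delta)^{|S|}. \tag{9}$$

Suppose that this is at least $1/2$. By Cauchy–Schwarz,

$$\mathbb E_{u,v}\sum_S\widehat A_1(\pi_2S)^2\widehat A_2(S)^2(1-2\delta)^{2|S|}\ge1/4.$$

Label $u$ by a uniform element of a set $S$ drawn with probability $\widehat A_2(S)^2$. Label $v$ in the same way using $A_1$. If the second set equals $\pi_2(S)$, the labels are consistent with probability at least $1/|S|\ge4\delta(1-2\delta)^{2|S|}$. They are therefore consistent with probability at least $\delta$, contrary to the choice of $p$.

So the product in (9) equals $-1$ with probability at least $1/4$. In that event every first answer loses for some $\iota$. The affine game thus has value at most $11/12$. Its answer sets have sizes $4$ and $2$, so parallel repetition gives an absolute constant $c_0$. □

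## Appendix C: Proof of Lemma 3

*Proof of (a):* Two centered jointly Gaussian variables with correlation $\varrho$ have different signs with probability $\arccos(\varrho)/\pi$.

Perturbation therefore changes $P(a)$ with probability $\arctan(\sigma)/\pi\le\sigma$. Crossing changes $P(a)$ only for the hyperplane $B_r(a)^\perp$, almost surely.

For resampling, let $\vartheta$ be the fraction of points $z$ for which $g_z$ or a line through $z$ is resampled. Then $\mathbb E\vartheta\le2\eta$. Given $r,\tilde r$ and the resampled positions, the two inner products in (4) have correlation at least $1-2\vartheta$. Their signs differ with probability at most $\mathbb E\sqrt\vartheta\le\sqrt{2\eta}$.

Each of the three measures thus contributes at most $1$. □

For (b), set

$$\sigma=\frac1{16L^2},\qquad\gamma=\frac{\sigma^2}{16L^3},\qquad K=\frac2{\gamma\sigma^2},\qquad\alpha=\frac\gamma{4K}.$$

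Choose a rational $\eta$, and then an integer $k\ge2$, so that

$$4L\sqrt{2\eta}\le\frac{\alpha^2}2,\qquad\frac3{\eta(k-1)}\le\frac{\alpha^2}2. \tag{10}$$

Finally put $\beta=\alpha^{2^k}/2$, $b=\lceil k/\beta\rceil$, and $N=k^2b$.

For a vector $G\in\mathbb R^\Gamma$, write $\|G\|^2=\mathbb E_zG_z^2$ and $\|G\|_*=\max_{c\in\mathcal C}|\mathbb E_zc_zG_z|$. Bessel's inequality applied to (5) gives $\|G\|\le1/\sigma$. We first show that the clipped gradient correlates with a vector of $\mathcal C$.

*Proposition 2:* Under (7), we have $\mathbb E\|F\|_*\ge2\alpha$.

*Proof:* The perturbation measure and Jensen's inequality give

$$\mathbb E\big(f(P_{r,g})-\bar f(r,g)\big)^2\le4L\sigma=\frac1{4L}.$$

Since $\mathbb Ef(P_{r,g})^2\ge1/L$, it follows that $\mathbb E\bar f^2\ge1/(4L)$. The function $\bar f$ is odd in $g$, so the Gaussian Poincaré inequality gives $\mathbb E\|G\|^2\ge1/(4L)$. Hence $\mathbb E\|G\|\ge\sigma/(4L)$.

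The function $y\mapsto f(P_{r,y})$ is constant on each cell of the arrangement of hyperplanes $c^\perp$. Choose one $c\in\mathcal C$ for each hyperplane, and let $J_c(y)$ be the jump across it in direction $c$. Integration by parts on the cells yields

$$G=\sum_c\mu_c\,c,\qquad\mu_c=\int_{c^\perp}J_c(y)\,\phi_\sigma(y-g)\,dy,$$

where $\phi_\sigma$ is the density of $\mathcal N(0,\sigma^2I)$.

The average of $\phi_\sigma(y-g)$ over $g$ is the density of $\mathcal N(0,(1+\sigma^2)I)$. Its restriction to $c^\perp$ is $(2\pi(1+\sigma^2))^{-1/2}$ times an isotropic Gaussian density on $c^\perp$. The jump $J_c$ is invariant under positive scaling, and $|J_c|\le2$. The crossing measure therefore gives

$$\mathbb E\sum_c|\mu_c|\le\frac{2L}{\sqrt{2\pi}}\le L.$$

Now $\|G\|^2=\sum_c\mu_c\,\mathbb E_zc_zG_z\le\|G\|_*\sum_c|\mu_c|$. By Cauchy–Schwarz, $(\mathbb E\|G\|)^2\le L\,\mathbb E\|G\|_*$, and so $\mathbb E\|G\|_*\ge\gamma$. Finally, $\mathbb E_z|G_z-KF_z|\le\|G\|^2/K\le\gamma/2$. Thus $\mathbb E\|F\|_*\ge\gamma/(2K)=2\alpha$. □

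Next we remove most of the dependence between the entries of $F$. Choose a uniform ordered pair $(i,j)$ of distinct directions. Choose a subgrid $S=S_1\times\dots\times S_k$, where the factors are independent uniform $b$-subsets of $[N]$. For $z\in S$, let $\mathcal E(z)$ consist of:

- the variables $g_w$ with $w\ne z$, where $w$ lies in $S$ or in the $(i,j)$-plane through $z$;
- the variables $r_\ell$ with $z\notin\ell$, where $\ell$ meets $S$ or is contained in that plane.

Let $H_z$ be the average of $F_z$ over the variables in $\mathcal E(z)$. Then $|H_z|\le1$.

*Proposition 3:* Under (7), we have $\mathbb E\max_{c\in\mathcal C}|\mathbb E_{z\in S}\,c_zH_z|\ge\alpha$.

*Proof:* Clipping is $1$-Lipschitz and $K\sigma\ge1$. Bessel's inequality and the resampling measure therefore give

$$\mathbb E\|F(r,g)-F(\tilde r,\tilde g)\|^2\le4L\sqrt{2\eta}\le\alpha^2/2. \tag{11}$$

For fixed $f$, take the orthogonal Efron–Stein decomposition $F_z=\sum_IF_{z,I}$ over sets $I$ of the independent variables $g_w$ and $r_\ell$. The left side of (11) equals

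$$2\,\mathbb E\sum_I\Pr[I\text{ contains a resampled variable}]\,F_{z,I}^2.$$

Give each $g_w$ weight $1$ and each $r_\ell$ weight $1/k$. If $I$ has weight above $1/\eta$, the probability shown is at least $1-e^{-1}>1/2$. Such sets thus contribute at most $\alpha^2/2$ to $\mathbb E\sum_IF_{z,I}^2$.

Condition on a uniform point $z$ of $S$. A point $w\ne z$ lies in the random plane with probability at most $2/k$. A line missing $z$ is contained in at most one coordinate plane through $z$, so it lies in the random plane with probability at most $2/(k(k-1))$. Either object has a fixed coordinate different from that of $z$. It therefore meets $S$ with probability at most $b/N=1/k^2$.

Thus each variable belongs to $\mathcal E(z)$ with probability at most $3/(k-1)$ times its weight. By (10), a set $I$ of weight at most $1/\eta$ meets $\mathcal E(z)$ with probability at most $\alpha^2/2$.

The difference $F_z-H_z$ is the sum of those $F_{z,I}$ for which $I$ meets $\mathcal E(z)$. Since $|F_z|\le1$, we obtain $\mathbb E\,\mathbb E_{z\in S}(F_z-H_z)^2\le\alpha^2$. A uniform point of $S$ is uniform in $\Gamma$, so Proposition 2 gives $\mathbb E\max_c|\mathbb E_{z\in S}c_zF_z|\ge2\alpha$. The claim follows by the triangle inequality. □

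*Proof of (b):* Let $\ell$ and $\ell'$ be the lines through $z$ in directions $i$ and $j$. We use two symmetries. Each acts separately on the individual variables and preserves their laws, so it commutes with averaging over $\mathcal E(z)$.

First, add one affine function to all $2N$ lines contained in the $(i,j)$-plane through $z$. Every point of the plane lies on two of them, so $B_r$ and $F$ are unchanged. Of these lines, $H_z$ depends only on $\ell$ and $\ell'$. Hence it depends on them only through $r_\ell+r_{\ell'}$.

Second, add the constant $1$ to $r_\ell$ and negate $g_w$ for all $w\in\ell$. This preserves $\bar f$ and negates $F_z$. Of the negated variables, $H_z$ depends only on $g_z$. Hence $H_z$ changes sign under $(r_\ell,g_z)\mapsto(r_\ell+1,-g_z)$.

Call a variable *free* if it is some $g_z$ with $z\in S$, or if it belongs to a line in direction $i$ or $j$ that meets $S$. Condition on $f,i,j,S$ and all variables that are not free. Each $H_z$ is now a function of $g_z$ and $r_\ell+r_{\ell'}$ alone. Let $\psi_z(r_\ell+r_{\ell'})$ be its average over $g_z$.

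By the second symmetry, $\psi_z$ changes sign when $1$ is added to its argument. Its Fourier expansion therefore uses only characters that equal $-1$ on the constant function $1$. These are exactly the characters $r_\ell\mapsto(-1)^{r_\ell(a)}$ with $a\in\mathbb F_2^s$.

Let $z^0,z^1$ be independent and uniform in $S$. For $e\in\{0,1\}^k$, let $z^e$ take its $l$-th coordinate from $z^{e_l}$. Every $c\in\mathcal C$ is a product of $k$ sign functions, the $l$-th of which ignores coordinate $l$. Applying Cauchy–Schwarz once in each coordinate removes these factors and gives the box-norm inequality

$$|\mathbb E_{z\in S}c_zH_z|^{2^k}\le\mathbb E_{z^0,z^1}\prod_eH_{z^e}.$$

By Proposition 3 and Jensen's inequality, the right side has unconditional expectation at least $2\beta$. The event that $z^0$ and $z^1$ share a coordinate has probability at most $k/b\le\beta$.

Outside that event, consider the four corners in the $(i,j)$-plane through $z^0$. Their free variables occur in no other factor of the product. Averaging their four factors over these variables gives

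$$\mathbb E\prod_{e_1,e_2\in\{0,1\}}\psi_{e_1e_2}(r_{e_1}+r'_{e_2})=\sum_a\prod_{e_1,e_2}\widehat\psi_{e_1e_2}(a),$$

where $r_0,r_1,r_0',r_1'$ belong to the four sides of the rectangle. By Parseval's identity, the absolute value is at most $\max_a|\widehat\psi_{z^0}(a)|$. The other factors are bounded by $1$. Therefore $\mathbb E\max_a|\widehat\psi_{z^0}(a)|\ge\beta$.

Up to sign, $\widehat\psi_z(a)$ is the average of the coefficient (6) over $\mathcal E(z)$ and $g_z$. The point $z^0$ and the direction $i$ are independent and uniform. Jensen's inequality now gives $\mathbb E\max_a|\widehat F(a)|\ge\beta$. □

## Appendix D: Proof of Theorem 1

**Parameters.** Put $L=\lceil40/\epsilon\rceil$ and take the constants of Lemma 3. Choose $q$, then $t$, and then a rational $\delta\in(0,1/2)$ so that

$$e^{-c_0q}<\frac{\beta^2}4,\qquad\frac{2^{q\Lambda}}{\sqrt t}\le\frac\beta4,\qquad2\sqrt{|\Gamma|Lq\delta}\le\frac\beta4. \tag{12}$$

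Take $p$ from Lemma 2, and set $M=pqt$ and $s=2qt$. Let $D$ be given by (3). Section IV-A proves (i), and Lemma 1(a) gives the claim about the entries of $D$. We construct $W$ and prove (ii).

**Questions and examples.** Let $\mathbf U=(U_1,\dots,U_t)$ consist of $t$ independent first-player questions of the $q$-fold game. We call them *blocks*. Together they list a tuple $Q(\mathbf U)$ of $M$ constraints. Honest answering is a map $A_{\mathbf U}:\Sigma_{Q(\mathbf U)}\to\mathbb F_2^s$. A predicate $P$ thus defines an example

$$[\mathbf U,P]=(Q(\mathbf U),P\circ A_{\mathbf U})\in\mathcal X.$$

Choose $j\in[t]$ uniformly, and sample the second-player question $V$ accompanying $U_j$. Let $\mathbf V$ be $\mathbf U$ with $U_j$ replaced by $V$. Wherever $V$ lists a variable, use a fixed constraint containing that variable. This defines $Q(\mathbf V)$, an honest answer map $A_{\mathbf V}$ into $\mathbb F_2^{s-q}$, and examples $[\mathbf V,P]$. All of these depend only on $\mathbf V$.

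Let $\Pi:\mathbb F_2^s\to\mathbb F_2^{s-q}$ be the affine map that gives the winning second answer in block $j$ and is the identity on the other blocks.

In the *planted experiment*, we also choose a uniform point $z$ and a uniform line $\ell\ni z$. We take $r'_\ell$ to be a uniform affine function on $\mathbb F_2^{s-q}$. Every other line independently receives a uniform affine function that ignores block $j$. We put $r=r'\circ\Pi$.

**Weights.** Let $\tau$ be the law of $[\mathbf U,P_{r,g}]$ for uniform $r$. Let $\omega$ be the sum of two measures on $\mathcal X^2$:

- the image of $\omega_s$ under $P\mapsto[\mathbf U,P]$, averaged over $\mathbf U$;
- $(q\delta)^{-1}$ times the law of $([\mathbf U,P_{r,g}],[\mathbf V,P_{r',g}])$ in the planted experiment.

The first measure contributes at most $3$ to $\int D\,d\omega$, by Lemma 3(a). For the second, draw $(\xi,\xi')$ as in (3). The labels agree on common variables. Hence $A_{\mathbf V}(\xi')=\Pi A_{\mathbf U}(\xi)$ unless one of the $q$ noise functions in block $j$ equals $1$ at the corresponding part of $\xi$. The law of $(\xi,\xi')$ depends only on the two tuples of constraints, which are independent of the noise. This exception therefore has probability at most $q\delta$. In total, $\int D\,d\omega\le4$.

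The Gaussian vectors enter these measures only through their sign patterns on $\mathcal C$. Each mass of $\tau$ or $\omega$ is therefore a nonnegative rational combination of finitely many nonnegative real constants that depend only on $\epsilon$. The coefficients are computable in polynomial time.

Replace each constant by a rational between it and its double, and renormalize $\tau$. This gives a rational probability measure $\tau'\le2\tau$ and a rational measure $\omega'$ with $\omega\le\omega'\le2\omega$. Let $\bar\omega$ be the sum of $\omega'$ and its image under $(x,x')\mapsto(-x,-x')$. Put $D^+=D+1/\bar\omega(\mathcal X^2)$. Then $\int D\,d\bar\omega\le16$ and $\int D^+d\bar\omega\le17$. Define

$$W(x,x')=\tau'(x)\,1_{\{x'=-x\}}+\frac\epsilon{32}\cdot\frac{\bar\omega(x,x')}{D^+(x,x')}. \tag{13}$$

The denominator in (2) lies between $1$ and $1+\epsilon/2$.

**From low stress to a random odd map.** Suppose that $\Phi$ is unsatisfiable and that $\operatorname{Str}(\rho)\le1-\epsilon$. The numerator in (2) is then at most $1-\epsilon/2$. Applying Cauchy–Schwarz to the second part of (13) gives

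$$\int\rho\,d\bar\omega\le16+\sqrt{17\cdot32/\epsilon}\le L. \tag{14}$$

Since $(1-y)^2\ge1-2\min(y,1)$ for $y\ge0$, the first part gives

$$\mathbb E_{x\sim\tau'}\min\{\rho(x,-x),1\}\ge\epsilon/4. \tag{15}$$

Write $\rho$ as in (1). During one unit of time, let each set $S$ arrive according to an independent Poisson process of rate $w_S$. Let $f(x)$ be the first nonzero value of $1_S(x)-1_S(-x)$ among the arrivals, or zero if there is none.

The map $f$ is odd. For $f(x)$ and $f(x')$ to differ, some arrival must separate $x$ from $x'$, or $-x$ from $-x'$. Thus

$$\Pr[f(x)\ne f(x')]\le\rho(x,x')+\rho(-x,-x'),\qquad\Pr[f(x)\ne0]=1-e^{-\rho(x,-x)}.$$

Using (14), (15), and $1-e^{-y}\ge\frac12\min(y,1)$, we obtain

$$\mathbb E\,\omega\{f(x)\ne f(x')\}\le L,\qquad\Pr_{f,\,x\sim\tau}[f(x)\ne0]\ge\frac\epsilon{16}\ge\frac1L. \tag{16}$$

**Decoding.** By (16), Lemma 3 applies to the random map $P\mapsto f([\mathbf U,P])$. Denote its clipped gradient by $F^{\mathbf U}$, and define $F^{\mathbf V}$ in the same way.

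Choose $\hat a\in\mathbb F_2^s$ and a sign $\varsigma$ that maximize $\varsigma\widehat{F^{\mathbf U}}(\hat a)$, breaking ties by a fixed rule. They are functions of $f,\mathbf U,g,z,\ell$ and the affine functions on the lines other than $\ell$. For uniform $r$, the statistic

$$\Theta=\varsigma\,(-1)^{r_\ell(\hat a)}F_z^{\mathbf U}(r,g)\in[-1,1]$$

has expectation at least $\beta$.

We compare this with the planted experiment. Fix $z$ and $\ell$. For each block, record its question and the $2q\Lambda$ linear coefficients of $r$ on that block. In both experiments, the constant terms of $r$ are uniform and independent of these records.

For uniform $r$, the $t$ records are independent and identically distributed. Planting changes the law of one uniformly chosen record. It preserves the law of that record's question, so the new law has density at most $2^{2q\Lambda}$ with respect to the old one. The density of the planted law of $(\mathbf U,r)$ is thus an average of $t$ independent variables of mean $1$ and variance at most $2^{2q\Lambda}$. Its $L^1$ distance from $1$ is at most $2^{q\Lambda}/\sqrt t$. By (12), $\mathbb E\Theta\ge3\beta/4$ in the planted experiment.

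We remain in the planted experiment. By (16) and the second part of $\omega$, the values of $f$ on the planted pair differ with probability at most $Lq\delta$. Replacing $g$ by $g+\sigma g'$ does not change the law of that pair. Equation (5), the bound $K\sigma\ge1$, and Cauchy–Schwarz give

$$\mathbb E\,|F_z^{\mathbf U}(r,g)-F_z^{\mathbf V}(r',g)|\le2\sqrt{|\Gamma|Lq\delta}\le\beta/4.$$

Moreover, $r_\ell(\hat a)=r'_\ell(\Pi\hat a)$, and $(\hat a,\varsigma)$ does not depend on $r'_\ell$. Averaging over $r'_\ell$ yields

$$\mathbb E\,\big|\widehat{F^{\mathbf V}}(\Pi\hat a)\big|\ge\beta/2. \tag{17}$$

**A strategy for the game.** The players of the $q$-fold game share $f,g,z,\ell,j$, the blocks other than $j$, and the affine functions on the lines other than $\ell$. Those functions ignore block $j$, so all of this can be sampled independently of the actual questions. Each player inserts the received question as block $j$.

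The first player computes $\hat a$ and answers with its $j$-th block. The second samples $a'\in\mathbb F_2^{s-q}$ with probability at least $\widehat{F^{\mathbf V}}(a')^2$, which is possible by Parseval's identity, and answers with its $j$-th block.

They win whenever $a'=\Pi\hat a$. By (17), this happens with probability at least $\beta^2/4>e^{-c_0q}$. Shared randomness does not increase the value of a game, so this contradicts Lemma 2. Hence (ii) holds. □
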